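\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
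\newcommand{\OPT}{\mathsf{opt}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Agnostic Proper Learning of Lipschitz Functions:\\
A Short Proof via Subgaussian Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lange, Marcussen, and Vasilyan recently proved that Lipschitz functions can be
learned properly and agnostically under the Gaussian distribution on $\R^d$.
We give a short, self-contained proof of their theorem. From examples whose
labels have variance at most $V^2$, the learner finds, with probability
$1-\delta$, a globally $\lambda$-Lipschitz function whose absolute or squared
loss is within $\eps$ of the best possible. Training, storage, and evaluation
each cost
\[
  (d+1)^{\poly(V\lambda/\eps)}\log\frac2\delta .
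\]

Two changes account for the simplification. First, the regression step
penalizes an exponential moment of the predictor's increments under small
noise, rather than its gradient. The accuracy of the subsequent Lipschitz
correction then follows from Markov's inequality. Second, the correction is
estimated only at the vertices of a grid and is interpolated linearly between
them. The exact Lipschitz bound then follows from Hoeffding's inequality and
the mean value theorem.
\end{abstract}

\section{Introduction}

A function $f:\R^d\to\R$ is $\lambda$-Lipschitz if
\[
  |f(x)-f(y)|\le\lambda\norm{x-y}_2\qquad\text{for all }x,y\in\R^d.
\]
For a predictor, this is a worst-case stability guarantee, of the kind
required in private data analysis and in defenses against adversarial
perturbations. This paper concerns learning such predictors from Gaussian
examples.

\paragraph{Improper and proper learning.}
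Polynomial regression finds an accurate predictor for a Lipschitz target in
time $\poly(d)$ at any fixed accuracy. Its output is typically not Lipschitz,
and the violations may lie in regions that no sample will visit. A
\emph{proper} learner must remove all of them. Lange, Marcussen, and
Vasilyan~\cite{LMV2} showed that this can also be done in time $\poly(d)$.
Their proof constrains the gradient of a polynomial, uses a Harnack inequality
to find a hidden Lipschitz function near it, and then applies two local
correctors in succession, each with its own uniform convergence argument.
We ask:
\begin{quote}
  \textit{How much of this machinery does proper learning require?}
\end{quote}

\subsection{Our results}

We reprove the learning theorems of~\cite{LMV2} using one run of stochastic
subgradient descent and one elementary corrector. Examples are pairs
$(\bx,\by)$ in which $\bx$ is a standard Gaussian vector. Throughout, fix
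$\ell\in\{1,2\}$, for absolute or squared loss, and write
\[
  \err(f)=\E|f(\bx)-\by|^\ell,\qquad \OPT=\inf_{\Lip(g)\le1}\err(g).
\]
The accuracy and confidence parameters satisfy $0<\eps\le1$ and
$0<\delta<1/2$.

\begin{theorem}[Realizable proper learning]\label{thm:realizable}
Suppose $\by=g(\bx)$ with $\Lip(g)\le1$. A randomized algorithm outputs a
finite formula $H:\R^d\to\R$ that, with probability at least $1-\delta$,
satisfies $\Lip(H)\le1$ and $\err(H)\le\eps$. The number of examples, the
training time, the size of $H$, and the time to evaluate it are at most
\[
  (d+1)^{\poly(1/\eps)}\log\frac2\delta .
\]
\end{theorem}

\begin{theorem}[Agnostic proper learning]\label{thm:agnostic}
Suppose only that $\Var(\by)\le V^2$, where $V\ge1$ is known. A randomized
algorithm outputs a finite formula $H:\R^d\to\R$ that, with probability at
least $1-\delta$, satisfies $\Lip(H)\le1$ and $\err(H)\le\OPT+\eps$. The same
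four costs are at most
\[
  (d+1)^{\poly(V/\eps)}\log\frac2\delta .
\]
\end{theorem}

\begin{corollary}[General Lipschitz constants]\label{cor:lambda}
Both theorems hold for the class of $\lambda$-Lipschitz functions,
$\lambda\ge1$, with exponents $\poly(\lambda/\eps)$ and $\poly(V\lambda/\eps)$
respectively.
\end{corollary}

These are the statements of~\cite{LMV2}, with $\log(2/\delta)$ in place of its
cube. As there, costs count operations on real numbers. Training may draw
Gaussian vectors and evaluate elementary functions. The finite formula that we
output is a fixed program of arithmetic operations and comparisons, and it uses
no randomness.

\subsection{Our techniques}

\paragraph{A convex penalty on increments.}
Let $\bx'$ be a copy of $\bx$ with correlation $\cos\theta$, for a small angle
$\theta$, and put $\tau=\tan\theta$. We control the distance from a predictor
$q$ to the Lipschitz class through its \emph{increment moment}
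\[
  \cD(q)=\E\exp\left(\frac{(q(\bx')-q(\bx))^2}{2\tau^2}\right).
\]
A $1$-Lipschitz function has $\cD\le3/\theta$, by the Maurey--Pisier
inequality. Our main observation is a converse: every bounded $q$ lies within
$L_1$ distance $O\bigl(\theta\sqrt{\log(2\cD(q))}\bigr)$ of an explicit
$1$-Lipschitz function. It therefore suffices to add a small multiple of $\cD$
to the loss.

\paragraph{Interpolation on a grid.}
The explicit function is built from Gaussian averages, and sample estimates of
these averages are discontinuous in $x$. We use the estimates only at the
vertices of a fine grid, and interpolate on simplices. The grid is
exponentially large, but a query reads only $d+1$ vertices, and a union bound
pays only for the logarithm of its size. The corrector treats $q$ as a black
box and needs no polynomial structure.

\medskip
The table shows what each step replaces. No result of~\cite{LMV2} is assumed in
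our proofs.

\begin{center}
\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.47\linewidth}p{0.28\linewidth}@{}}
\toprule
Step & In \cite{LMV2} & Here\\
\midrule
Regression &
Rademacher bounds, hypercontractivity, subgradient descent, and a validation
stage (Section~4, Appendix~A) &
One run of stochastic subgradient descent (Section~\ref{sec:learn})\\[3pt]
Accuracy of the correction &
Harnack inequality, McShane witness, Gaussian isoperimetry, median identity,
and stability under small changes (Sections~5--6) &
Markov's inequality (Lemma~\ref{lem:accuracy})\\[3pt]
Exact Lipschitz bound &
VC bound, a second smoothing, polynomial growth bounds, pseudo-dimension of
gradients, and conditioned probes (Sections~6, 7, 9, Appendix~B) &
Hoeffding's inequality and linear interpolation (Section~\ref{sec:proper})\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

\paragraph{Proper learning by local correction.}
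The closest work is~\cite{LMV2}, and we keep several of its ideas. The main one
is the form of the corrector: minimize a threshold plus a penalty computed from
the Gaussian mass of its sublevel set. We also keep the use of a smoothed
target to get exponentially accurate low-degree approximation, the stored
probes, and the final projection and rescaling. Our treatment of unbounded
labels condenses the median and fourth-moment arguments given there. The plan
of following regression by local correction originates in work on monotone
functions~\cite{LRV,LV23}.

\paragraph{Constrained polynomial regression.}
Agnostic learning by $L_1$ polynomial regression is due to~\cite{KKMS}. Lange
and Vasilyan~\cite{LV25} add convex noise-sensitivity constraints in order to
learn halfspaces robustly. Our penalty is an exponential-moment version of such
a constraint. The companion paper~\cite{LMV1} treats general robust classifiers
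with gradient constraints and the Harnack inequality.

\paragraph{Gaussian smoothing and increments.}
Lemma~\ref{lem:mp} is the rotation argument of Maurey and
Pisier~\cite{Pisier}, used at a small angle as in~\cite{Ledoux}. The gradient
bound in Lemma~\ref{lem:penalty} is the Gaussian case of Hamilton's estimate
for the heat equation~\cite{Hamilton}. It takes the place of the inverse-CDF
bound from randomized smoothing~\cite{Salman} that is used in~\cite{LMV2}.
Deducing regularity from a convex moment of increments is in the spirit of the
Garsia--Rodemich--Rumsey lemma~\cite{GRR}.

\paragraph{Simplicial interpolation.}
We interpolate on the Freudenthal--Kuhn triangulation~\cite{Freudenthal,Kuhn}.
On each grid cell the interpolant is the Lov\'asz extension~\cite{Lovasz}.
Fixing one random seed that works for exponentially many inputs is Adleman's
argument~\cite{Adleman}.

\subsection{AI methodology}

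The arguments and text of this paper were produced by an AI model, Claude.

\section{Technical overview}\label{sec:overview}

Suppose for now that labels and predictions lie in $[-B,B]$. At a point $x$ we
probe a predictor $q$ at $\bw_x=(\cos\theta)x+(\sin\theta)\bz$, where $\bz$ is
standard Gaussian. Up to small modifications, the corrected function is
\[
  h(x)=\min_a\left\{a+\tau\sqrt{2\log\frac1{\Pr[q(\bw_x)\le a]}}\right\}.
\]
Each term in the minimum is $1$-Lipschitz, whatever $q$ may be.

The form of $h$ tells us what to ask of the learner. The threshold $a=q(x)-t$
pulls $h(x)$ below $q(x)$ exactly when
\[
  \Pr[q(\bw_x)-q(x)\le-t]>e^{-t^2/(2\tau^2)}.
\]
Thus the correction is accurate when the increments of $q$ have subgaussian
tails, which is what a bound on $\cD(q)$ provides.

The learner minimizes $\err+\theta^2\cD$ over low-degree polynomials and clips
the result. Increments of a clipped function are at most $2B$, so the
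exponential can be continued linearly past that point. The objective is then
convex and Lipschitz in $L_1$, with constant $e^{O(B^2/\theta^2)}$. A smoothed
Lipschitz function has degree-$k$ approximations of error $Be^{-k\theta^2/2}$,
so degree $O(B^2/\theta^4)$ overcomes this constant.

Section~\ref{sec:learn} gives the learner, Section~\ref{sec:ideal} analyzes
$h$, and Section~\ref{sec:proper} turns $h$ into a finite formula.
Sections~\ref{sec:labels} and~\ref{sec:main} remove the label bound and combine
the steps.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Gaussian facts}

Random variables are set in bold. Let $\gamma$ be the standard Gaussian measure
on $\R^d$. Norms of functions are taken under $\gamma$, and $\norm\cdot$
denotes the Euclidean norm of a vector or the operator norm of a matrix. The
vector $\bz\sim\gamma$ is independent of $(\bx,\by)$. The map $C_B$ sends a real
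number to the nearest point of $[-B,B]$.

Through Section~\ref{sec:proper}, fix $B\ge1$ and $0<\theta\le1/2$, and set
\[
  \tau=\tan\theta,\qquad \Psi(t)=e^{t^2/(2\tau^2)},\qquad
  \zeta=\frac1{\Psi(2B)}=e^{-2B^2/\tau^2}.
\]
Then $\theta+\theta^3/3\le\tau\le2\theta\le1$ and $\zeta<1/4$. Write
\[
  \bw_x=(\cos\theta)x+(\sin\theta)\bz,\qquad \bx'=\bw_{\bx},\qquad
  Uf(x)=\E f(\bw_x).
\]
The point $\bx'$ has law $\gamma$. The Ornstein--Uhlenbeck operator $U$ does
not increase Lipschitz constants, and it multiplies each Hermite polynomial of
degree $j$ by $\cos^j\theta$. The normalized Hermite polynomials form an
orthonormal basis of $L_2(\gamma)$; see~\cite[Chapter~11]{ODonnell}.

\begin{definition}[Increment moment]
For measurable $q:\R^d\to\R$, let
\[
  D_q(x)=\E\,\Psi\bigl(q(\bw_x)-q(x)\bigr)\ge1,\qquad \cD(q)=\E D_q(\bx).
\]
\end{definition}

\begin{lemma}[Maurey--Pisier]\label{lem:mp}
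Every $1$-Lipschitz $g:\R^d\to\R$ satisfies
\[
  \norm{Ug-g}_1\le\theta,\qquad \cD(g)\le3/\theta,\qquad
  \norm{g-\E g}_4\le3 .
\]
\end{lemma}

\begin{proof}
Put $\bx_t=(\cos t)\bx+(\sin t)\bz$, and let $\bn$ be a standard real Gaussian.
We claim that for $s>0$ and every even convex $\varphi:\R\to[0,\infty)$,
\begin{equation}\label{eq:mp}
  \E\varphi\bigl(g(\bx_s)-g(\bx)\bigr)\le\E\varphi(s\bn).
\end{equation}
By mollification and Fatou's lemma we may take $g$ smooth. Jensen's inequality
gives
\[
  \varphi\bigl(g(\bx_s)-g(\bx)\bigr)
  \le\frac1s\int_0^s
  \varphi\bigl(s\langle\nabla g(\bx_t),\dot{\bx}_t\rangle\bigr)\,dt .
\]
The velocity $\dot{\bx}_t=-(\sin t)\bx+(\cos t)\bz$ is standard Gaussian and
independent of $\bx_t$. Given $\bx_t$, the argument of $\varphi$ on the right
is therefore a centered Gaussian of variance at most $s^2$. This proves
\eqref{eq:mp}, since $\varphi(u)$ is nondecreasing in $|u|$.

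The first bound follows from $s=\theta$ and $\varphi(u)=|u|$. The third follows
from $s=\pi/2$ and $\varphi(u)=u^4$, since $3(\pi/2)^4\le3^4$. In both cases
Jensen's inequality moves the average over $\bz$ inside $\varphi$. For the
second bound, take $s=\theta$ and $\varphi=\Psi$, and use
$\tau^2-\theta^2\ge2\theta^4/3$:
\[
  \cD(g)\le\E e^{\theta^2\bn^2/(2\tau^2)}
  =\frac{\tau}{\sqrt{\tau^2-\theta^2}}\le\frac{\sqrt6}{\theta}.\qedhere
\]
\end{proof}

\subsection{Facts for transferring risk}

\begin{fact}[Bounded labels]\label{fact:risk}
Suppose $|\by|\le B$. Then $\OPT\le B^2$, and the infimum defining $\OPT$ may
be restricted to functions with values in $[-B,B]$. For
$f,g:\R^d\to[-B,B]$,
\[
  |\err(f)-\err(g)|\le4B\norm{f-g}_1 .
\]
\end{fact}

\begin{proof}
The zero function has loss at most $B^2$. Applying $C_B$ to a predictor
increases neither its loss nor its Lipschitz constant. Finally, $|t|^\ell$ is
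$4B$-Lipschitz on $[-2B,2B]$.
\end{proof}

\subsection{Stochastic convex optimization}

\begin{fact}[Stochastic subgradient descent \cite{Zinkevich,CCG}]\label{fact:sgd}
Let $\Lambda(c;\xi)$ be convex and $L$-Lipschitz in $c\in\R^N$ for every $\xi$,
and suppose $F(c)=\E\Lambda(c;\bxi)$ is finite. Run $n$ steps of projected
subgradient descent on the ball $\norm c\le B$, starting at $0$, with step size
$B/(L\sqrt n)$ and a fresh sample of $\bxi$ at each step. For every fixed $c^*$
in the ball, with probability at least $1-\delta$, the average $\bar c$ of the
iterates satisfies
\[
  F(\bar c)\le F(c^*)+7BL\sqrt{\log(2/\delta)/n}.
\]
\end{fact}

\begin{proof}
Let $c_t$ be the iterates and put
$\Delta_t=\Lambda(c_t;\bxi_t)-\Lambda(c^*;\bxi_t)$. For step size $s$,
\[
  \norm{c_{t+1}-c^*}^2\le\norm{c_t-c^*}^2-2s\Delta_t+s^2L^2,
\]
and summing gives $\sum_t\Delta_t\le BL\sqrt n$. The quantities
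$F(c_t)-F(c^*)-\Delta_t$ are martingale differences bounded by $4BL$. By
Azuma's inequality, their sum is at most $4BL\sqrt{2n\log(1/\delta)}$ with
probability at least $1-\delta$. Add the two bounds, divide by $n$, and use the
convexity of $F$.
\end{proof}

\section{Learning a predictor with small increment moment}\label{sec:learn}

The first step finds a bounded predictor for which both the loss and the
increment moment are controlled.

\begin{proposition}[Penalized regression]\label{prop:learn}
Suppose $|\by|\le B$. An algorithm outputs $q:\R^d\to[-B,B]$ such that, with
probability at least $1-\delta$,
\[
  \err(q)+\theta^2\cD(q)\le\OPT+25B\theta .
\]
It uses $(d+1)^{O(B^2/\theta^4)}\log(2/\delta)$ examples and operations.
Storing or evaluating $q$ costs $(d+1)^{O(B^2/\theta^4)}$.
\end{proposition}

\subsection{A low-degree witness}

Set
\[
  \alpha=\frac{\theta\zeta}{B},\qquad
  k=\left\lceil\frac2{\theta^2}\log\frac1\alpha\right\rceil=O(B^2/\theta^4),
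  \qquad N=\binom{d+k}{k},\qquad T=\frac N\alpha .
\]
Let $\cH(x)\in\R^N$ list the normalized Hermite polynomials of degree at most
$k$. We search over the functions
\[
  p_c(x)=\langle c,\cH(x)\rangle\,\one\{\norm{\cH(x)}\le T\},
  \qquad\norm c\le B .
\]
The cutoff keeps the subgradients bounded. It makes $p_c$ discontinuous, which
will not matter to the corrector.

\begin{lemma}[Approximating a smoothed function]\label{lem:witness}
If $\norm g_2\le B$, then $\norm{p_c-Ug}_1\le2B\alpha$ for some $c$ with
$\norm c\le B$.
\end{lemma}

\begin{proof}
Let $c$ consist of the Hermite coefficients of $Ug$ of degree at most $k$. By
Parseval's identity, $\norm c\le B$ and
\[
  \norm{Ug-\langle c,\cH\rangle}_2\le B\cos^k\theta
  \le Be^{-k\theta^2/2}\le B\alpha .
\]
Since $\E\norm{\cH(\bx)}^2=N$, the $L_1$ error caused by the cutoff is at most
\[
  B\,\E\bigl[\norm{\cH(\bx)}\,\one\{\norm{\cH(\bx)}>T\}\bigr]
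  \le BN/T=B\alpha .\qedhere
\]
\end{proof}

\subsection{Learning the predictor}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Let $\varphi_1(t)=|t|^\ell$ and $\varphi_2(t)=\theta^2\Psi(t)$ for $|t|\le2B$,
and continue both functions along their tangent lines outside this interval.
They are even and convex. The first is $4B$-Lipschitz, and the second has
Lipschitz constant $\theta^2\Psi'(2B)\le2B/\zeta$. For $\xi=(x,y,x')$, define
\[
  \Lambda(f;\xi)=\varphi_1\bigl(f(x)-y\bigr)+\varphi_2\bigl(f(x')-f(x)\bigr),
  \qquad J(f)=\E\Lambda\bigl(f;(\bx,\by,\bx')\bigr).
\]
If $|f|\le B$, then $J(f)=\err(f)+\theta^2\cD(f)$. Clipping $f$ does not
increase the absolute value of either argument, so $J(C_B(f))\le J(f)$. Also,
\begin{equation}\label{eq:objective}
  |\Lambda(f;\xi)-\Lambda(g;\xi)|
  \le\frac{4B}\zeta\bigl(|f(x)-g(x)|+|f(x')-g(x')|\bigr),
\end{equation}
and hence $|J(f)-J(g)|\le(8B/\zeta)\norm{f-g}_1$.

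Choose a $1$-Lipschitz $g:\R^d\to[-B,B]$ with $\err(g)\le\OPT+\theta$. The
function $Ug$ is also $1$-Lipschitz and bounded by $B$. Lemma~\ref{lem:mp} and
Fact~\ref{fact:risk} give
\[
  J(Ug)\le\err(g)+4B\theta+3\theta\le\OPT+8B\theta .
\]
For the vector $c^*$ supplied by Lemma~\ref{lem:witness}, it follows that
\[
  J(p_{c^*})\le J(Ug)+\frac{8B}{\zeta}\cdot2B\alpha\le\OPT+24B\theta .
\]

The map $c\mapsto\Lambda(p_c;\xi)$ is convex, and by \eqref{eq:objective} it is
$L$-Lipschitz with $L=8BT/\zeta$. One labeled example and one Gaussian vector
give a sample of $(\bx,\by,\bx')$. Apply Fact~\ref{fact:sgd} with
$n=\lceil49L^2\theta^{-2}\log(2/\delta)\rceil$, and output
$q=C_B(p_{\bar c})$. With probability at least $1-\delta$,
\[
  \err(q)+\theta^2\cD(q)=J(q)\le J(p_{\bar c})
  \le J(p_{c^*})+B\theta\le\OPT+25B\theta .
\]
The resource bounds hold because $N\le(d+1)^k$ and
$1/\alpha=e^{O(B^2/\theta^2)}$.
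\end{proof}

\section{From small increment moment to a nearby Lipschitz function}
\label{sec:ideal}

We next build a Lipschitz function close to the learned predictor. In this
section and the next, $q:\R^d\to[-B,B]$ is an arbitrary measurable function.
We use the thresholds
\[
  \cA=\{B,\,B-\tau,\,B-2\tau,\dots\}\cap[-B,B].
\]
For $a\in\cA$, let
\[
  f_a(x)=\begin{cases}1/2&\text{if }q(x)\le a,\\ \zeta&\text{otherwise.}\end{cases}
\]
This is the indicator of a sublevel set, with its two values moved away from
the singularities of
\[
  \omega(u)=\tau\sqrt{2\log(1/u)}.
\]

\begin{definition}[Ideal corrector]
The penalty of the threshold $a$ is $P_a(x)=\omega(Uf_a(x))$. The ideal
correction of $q$ is
\[
  h(x)=\min_{a\in\cA}\{a+P_a(x)\}.
\]
\end{definition}

\begin{proposition}[Ideal correction]\label{prop:ideal}
The function $h$ is $1$-Lipschitz, and
\[
  \norm{h-q}_1\le4\tau\sqrt{2\log(2\cD(q))}.
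\]
\end{proposition}

\subsection{The penalties are Lipschitz and smooth}

For $u\in[\zeta,1/2]$, we have $s:=\sqrt{2\log(1/u)}>1$, and so
\begin{equation}\label{eq:omega}
  |\omega'(u)|=\frac{\tau}{us}\le\frac\tau\zeta,\qquad
  |\omega''(u)|=\frac{\tau}{u^2}\left(\frac1s-\frac1{s^3}\right)
  \le\frac{\tau}{\zeta^2}.
\end{equation}

\begin{lemma}[Derivatives of a penalty]\label{lem:penalty}
Each $P_a$ is smooth and satisfies, at every point,
\[
  \norm{\nabla P_a}\le1,\qquad \norm{\nabla^2P_a}\le M:=\frac1{\tau\zeta^2}.
\]
\end{lemma}

\begin{proof}
The Gaussian average $F=Uf_a$ is smooth and takes values in $[\zeta,1/2]$. Fix
$x$ and a unit vector $v$, and put $\bn=\langle v,\bz\rangle$. Differentiating
the density of $\bw_x$ gives
\[
  \partial_vF(x)=\frac1\tau\E[\bn f_a(\bw_x)],\qquad
  \partial_v^2F(x)=\frac1{\tau^2}\E[(\bn^2-1)f_a(\bw_x)].
\]
Let $b=\tau\,\partial_vF(x)/F(x)$. This is the mean of $\bn$ after the law of
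$\bz$ is reweighted by the density $f_a(\bw_x)/F(x)$. Jensen's inequality for
the reweighted law gives
\[
  e^{b^2}\le\frac{\E[e^{b\bn}f_a(\bw_x)]}{F(x)}\le\frac{e^{b^2/2}}{F(x)}.
\]
Thus $b^2\le2\log(1/F(x))$, and by \eqref{eq:omega},
\[
  |\partial_vP_a(x)|=\frac{|b|}{\sqrt{2\log(1/F(x))}}\le1 .
\]
Since $0\le f_a\le1/2$, we also have $|\partial_vF|\le1/(2\tau)$ and
$|\partial_v^2F|\le1/\tau^2$. The chain rule and \eqref{eq:omega} yield
\[
  |\partial_v^2P_a|
  \le\frac{\tau}{\zeta^2}\cdot\frac1{4\tau^2}+\frac\tau\zeta\cdot\frac1{\tau^2}
  \le M .\qedhere
\]
\end{proof}

\subsection{The correction is accurate}

\begin{lemma}[Pointwise accuracy]\label{lem:accuracy}
For every $x\in\R^d$,
\[
  |h(x)-q(x)|\le4r,\qquad\text{where }r=\tau\sqrt{2\log(2D_q(x))}.
\]
\end{lemma}

\begin{proof}
By definition, $\Psi(r)=2D_q(x)$ and $r\ge\tau$.

For the upper bound on $h(x)$, Markov's inequality gives
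$\Pr[|q(\bw_x)-q(x)|\ge r]\le1/2$. Let $a$ be the smallest threshold that is at
least $\min\{B,q(x)+r\}$. Then $q(\bw_x)\le a$ with probability at least $1/2$,
so $Uf_a(x)\ge1/4$ and $P_a(x)\le\omega(1/4)\le2\tau$. Hence
\[
  h(x)\le a+2\tau\le q(x)+r+3\tau\le q(x)+4r .
\]

For the lower bound, we show that $a+P_a(x)\ge q(x)-r$ for every $a\in\cA$.
This is clear if $a>q(x)$. Otherwise put $t=q(x)-a\in[0,2B]$. For every
$w\in\R^d$,
\[
  f_a(w)\,\Psi(t)\le\Psi\bigl(q(w)-q(x)\bigr).
\]
Indeed, if $q(w)\le a$, then $|q(w)-q(x)|\ge t$. If $q(w)>a$, then the left
side is at most $\zeta\Psi(2B)=1$. Averaging over $w=\bw_x$ gives
$Uf_a(x)\le D_q(x)/\Psi(t)\le\Psi(r)/\Psi(t)$. Taking logarithms,
\[
  P_a(x)^2\ge t^2-r^2 .
\]
Therefore $t\le P_a(x)+r$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ideal}]
By Lemma~\ref{lem:penalty}, $h$ is a minimum of $1$-Lipschitz functions. For
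the distance bound, integrate Lemma~\ref{lem:accuracy} and use the concavity of
$u\mapsto\sqrt{2\log(2u)}$ on $[1,\infty)$.
\end{proof}

\section{From the ideal corrector to a finite formula}\label{sec:proper}

The function $h$ involves exact Gaussian averages. We now replace them by
sample averages while keeping the Lipschitz bound.

\begin{proposition}[Proper correction]\label{prop:proper}
Given query access to a measurable $q:\R^d\to[-B,B]$,
Algorithm~\ref{alg:correct} defines a function $H:\R^d\to[-B,B]$ such that,
with probability at least $1-\delta$ over its preprocessing,
\[
  \Lip(H)\le1,\qquad
  \norm{H-q}_1\le4\tau\sqrt{2\log(2\cD(q))}+4B\tau .
\]
Preprocessing and each evaluation of $H$ use
$d^{O(1)}e^{O(B^2/\theta^2)}\log(2/\delta)$ operations and queries to $q$.
\end{proposition}

\subsection{Interpolating approximate values}

Let $R$ and $1/\eta$ be positive integers. Consider the cube $Q=[-R,R]^d$ and
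the grid $\cZ=Q\cap\eta\mathbb Z^d$. For $g:\cZ\to\R$ and $x\in Q$, define
\[
  Ig(x)=\int_0^1 g\bigl(\eta\lfloor x/\eta+(s,\dots,s)\rfloor\bigr)\,ds ,
\]
where the floor acts on each coordinate.

This integral is a sum of $d+1$ terms. Write $x=v_0+\eta t$, where
$v_0+[0,\eta]^d\subseteq Q$ is a grid cell and $t\in[0,1]^d$. Sort the
coordinates so that $t_{\pi(1)}\ge\dots\ge t_{\pi(d)}$, and let
$v_j=v_{j-1}+\eta e_{\pi(j)}$, where $e_i$ is the $i$th coordinate vector. As
$s$ increases, the rounded point moves from $v_{j-1}$ to $v_j$ at
$s=1-t_{\pi(j)}$. Hence
\begin{equation}\label{eq:interp}
  Ig(x)=g(v_0)+\sum_{j=1}^d t_{\pi(j)}\bigl(g(v_j)-g(v_{j-1})\bigr).
\end{equation}
In particular, $Ig$ is affine on the closed simplex determined by each pair
$(v_0,\pi)$.

\begin{lemma}[Interpolation preserves slopes]\label{lem:interp}
Let $P:\R^d\to\R$ be smooth, with $\norm{\nabla P}\le1$ and
$\norm{\nabla^2P}\le M$. If $|g-P|\le\eta^2$ on $\cZ$, then on $Q$,
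\[
  |Ig-P|\le2d\eta,\qquad \Lip(Ig)\le1+(M+2)d\eta .
\]
\end{lemma}

\begin{proof}
The value $Ig(x)$ is an average of $g$ over grid points within distance
$\sqrt d\,\eta$ of $x$. Thus $|Ig(x)-P(x)|\le\eta^2+\sqrt d\,\eta\le2d\eta$.

By \eqref{eq:interp}, on each simplex the $\pi(j)$th coordinate of the gradient
of $Ig$ is $(g(v_j)-g(v_{j-1}))/\eta$. This is within $2\eta$ of the same
difference quotient for $P$. By the mean value theorem, the latter is the value
of $\partial_{\pi(j)}P$ at some point of the cell, so it is within
$M\sqrt d\,\eta$ of $\partial_{\pi(j)}P(v_0)$. Consequently,
\[
  \norm{\nabla Ig}\le\norm{\nabla P(v_0)}+\sqrt d\,\bigl(2\eta+M\sqrt d\,\eta\bigr)
  \le1+(M+2)d\eta .
\]
Any segment in $Q$ splits into finitely many pieces, each lying in one closed
simplex. Summing over the pieces gives the Lipschitz bound.
\end{proof}

\subsection{Implementing the corrector}

Let $\Pi$ be the Euclidean projection onto $Q$, which clips each coordinate to
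$[-R,R]$.

\begin{algorithm}[H]
\caption{\textsc{GridCorrector}$(q,B,\theta,\delta)$}
\label{alg:correct}
\begin{algorithmic}[1]
\Statex \textbf{Preprocessing.}
\State With $M$ as in Lemma~\ref{lem:penalty}, set
\[
  R=\bigl\lceil\sqrt{d/\tau}\,\bigr\rceil,\qquad
  \frac1\eta=\left\lceil\frac{(M+2)d}{\tau}\right\rceil,\qquad
  m=\left\lceil\frac1{\zeta^2\eta^4}\log\frac{2|\cA||\cZ|}{\delta}\right\rceil .
\]
\State Store independent probes $\bz_1,\dots,\bz_m\sim\gamma$. For $a\in\cA$
and $v\in\cZ$, they determine the following values, which are computed only
when needed:
\[
  \widehat P_a(v)=\omega\left(\frac1m\sum_{i=1}^m
  f_a\bigl((\cos\theta)v+(\sin\theta)\bz_i\bigr)\right).
\]
\Statex \textbf{Evaluation at $x$.}
\State Using \eqref{eq:interp}, \Return
\[
  H(x)=\frac1{1+\tau}\,
  C_B\Bigl(\min_{a\in\cA}\bigl\{a+I\widehat P_a(\Pi x)\bigr\}\Bigr).
\]
\end{algorithmic}
\end{algorithm}

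\begin{proof}[Proof of Proposition~\ref{prop:proper}]
For fixed $a$ and $v$, the average in the definition of $\widehat P_a(v)$ has
mean $Uf_a(v)$, and its terms lie in $[\zeta,1/2]$. By Hoeffding's inequality
and a union bound, with probability at least $1-\delta$ all $|\cA||\cZ|$
averages are within $\zeta\eta^2$ of their means. On this event,
\eqref{eq:omega} gives $|\widehat P_a-P_a|\le\eta^2$ on $\cZ$.
Lemmas~\ref{lem:penalty} and~\ref{lem:interp} then give, on $Q$,
\[
  |I\widehat P_a-P_a|\le\tau,\qquad \Lip(I\widehat P_a)\le1+\tau
  \qquad\text{for every }a\in\cA .
\]
Composing with $\Pi$, taking the minimum, and clipping all preserve the
Lipschitz bound $1+\tau$. Hence $\Lip(H)\le1$ on all of $\R^d$.

On $Q$, the minimum is within $\tau$ of $h$. Clipping does not move it away
from $q$, and dividing by $1+\tau$ changes it by at most $B\tau$. Thus
$|H-q|\le|h-q|+2B\tau$ on $Q$. Outside $Q$ we have $|H-q|\le2B$, and
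$\Pr[\bx\notin Q]\le d/R^2\le\tau$ by Chebyshev's inequality. Therefore
$\norm{H-q}_1\le\norm{h-q}_1+4B\tau$, and Proposition~\ref{prop:ideal} gives
the stated bound.

Each of $R$, $1/\eta$, $1/\zeta$, $|\cA|$, and $\log|\cZ|=d\log(2R/\eta+1)$ is
at most $d^{O(1)}e^{O(B^2/\theta^2)}$. An evaluation locates the simplex
containing $\Pi x$ by comparisons, and makes $m$ queries to $q$ for each of its
$d+1$ vertices. The argument of $\omega$ takes only $m+1$ possible values, so
$\omega$ can be tabulated during preprocessing. Apart from the queries,
evaluation then uses only arithmetic and comparisons, within the stated cost.
\end{proof}

\section{Removing the label bound}\label{sec:labels}

To handle labels of bounded variance, we center them and then clip them. One
argument covers both losses.

\begin{lemma}[Centering]\label{lem:center}
Suppose $\Var(\by)\le V^2$, and let $\mu$ be the median of an odd number
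$n_0\ge8\log(2/\delta)$ of independent labels. With probability at least
$1-\delta/2$ over $\mu$, a fresh label satisfies $\norm{\by-\mu}_2\le3V$.
\end{lemma}

\begin{proof}
Each label is within $2V$ of $\E\by$ with probability at least $3/4$. By
Hoeffding's inequality, a majority of them are, except with probability
$e^{-n_0/8}\le\delta/2$. In that case $|\mu-\E\by|\le2V$, and the claim follows
from the triangle inequality.
\end{proof}

\begin{lemma}[Clipping the labels]\label{lem:clip}
Suppose $\norm{\by}_2\le S$ with $S\ge3$, and set $B=1600S^5/\eps^2$. Write
$\err'$ and $\OPT'$ for the loss and the optimum with labels $\by'=C_B(\by)$.
If $H$ is $1$-Lipschitz and $\err'(H)\le\OPT'+\eps/2$, then
$\err(H)\le\OPT+\eps$.
\end{lemma}

\begin{proof}
It suffices to compare $H$ with each $1$-Lipschitz $g$ that satisfies
$\err(g)\le\err(0)$. The triangle inequality in $L_\ell$ gives
$\norm g_\ell\le2S$. Since $\err'(H)\le\err'(0)+1$, it also gives
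$\norm H_\ell\le2S+1$. By Lemma~\ref{lem:mp}, each $f\in\{g,H\}$ therefore has
\[
  \norm{1+|f|}_4\le1+|\E f|+3\le5S .
\]
Next, $|\by-\by'|^{4/3}\le\by^2/B^{2/3}$, so
$\norm{\by-\by'}_{4/3}\le S^{3/2}/\sqrt B$.

For either value of $\ell$, the map $y\mapsto|t-y|^\ell-|y|^\ell$ is
$2(1+|t|)$-Lipschitz. Hence, for $f\in\{g,H\}$, H\"older's inequality gives
\[
  \bigl|\bigl(\err(f)-\err(0)\bigr)-\bigl(\err'(f)-\err'(0)\bigr)\bigr|
  \le2\cdot5S\cdot\frac{S^{3/2}}{\sqrt B}=\frac\eps4 .
\]
Using this once for $H$ and once for $g$, we obtain
\[
  \err(H)-\err(g)\le\err'(H)-\err'(g)+\eps/2\le\eps .\qedhere
\]
\end{proof}

\section{The main algorithm}\label{sec:main}

We first compose the learner and the corrector for bounded labels, and then
deduce the results of the introduction.

\begin{proposition}[Proper learning with bounded labels]\label{prop:bounded}
Suppose $|\by|\le B$ for a known $B\ge1$. An algorithm outputs a finite formula
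$H:\R^d\to[-B,B]$ that, with probability at least $1-\delta$, satisfies
$\Lip(H)\le1$ and $\err(H)\le\OPT+\eps$. The number of examples, the training
time, the size of $H$, and the time to evaluate it are at most
\[
  (d+1)^{O(B^{10}\eps^{-4}\log^2(2B/\eps))}\log\frac2\delta .
\]
\end{proposition}

\begin{proof}
For a small universal constant $\kappa>0$, set
\[
  \theta=\frac{\kappa\,\eps}{B^2\sqrt{\log(2B/\eps)}}\le\frac12 .
\]
Obtain $q$ from Proposition~\ref{prop:learn} and then $H$ from
Proposition~\ref{prop:proper}, each with failure probability $\delta/2$.
Suppose both steps succeed. Then $\Lip(H)\le1$. Since $\err(q)$ and $\cD(q)$
are nonnegative and $\OPT\le B^2$,
\[
  \err(q)\le\OPT+25B\theta,\qquad \cD(q)\le14B^2/\theta^2 .
\]
By Fact~\ref{fact:risk} and Proposition~\ref{prop:proper},
\[
  \err(H)\le\err(q)+4B\norm{H-q}_1
  \le\OPT+CB^2\theta\sqrt{\log(B/\theta)}
\]
for a universal constant $C$. Our choice of $\theta$ gives
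$\log(B/\theta)\le(4+2\log(1/\kappa))\log(2B/\eps)$. The last term is therefore
at most $C\kappa\sqrt{4+2\log(1/\kappa)}\,\eps$, which is at most $\eps$ when
$\kappa$ is small enough. Substituting $\theta$ into the costs of the two
propositions gives the resource bound.
\end{proof}

\begin{algorithm}[H]
\caption{\textsc{ProperLearner}$(V,\eps,\delta)$}
\label{alg:main}
\begin{algorithmic}[1]
\State Compute the median $\mu$ of Lemma~\ref{lem:center} from
$O(\log(2/\delta))$ labels, and set $B=1600(3V)^5/\eps^2$.
\State Apply Proposition~\ref{prop:bounded} to fresh examples
$(\bx,C_B(\by-\mu))$, with accuracy $\eps/2$ and failure probability
$\delta/2$. Call its output $H_0$.
\State \Return $H=\mu+H_0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Run Algorithm~\ref{alg:main}. With probability at least $1-\delta$, we have
$\norm{\by-\mu}_2\le3V$ and the second step succeeds. Then $H_0$ is
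$1$-Lipschitz, and Lemma~\ref{lem:clip} with $S=3V$ shows that its loss for the
labels $\by-\mu$ is within $\eps$ of optimal. Adding $\mu$ to both labels and
predictors changes neither losses nor Lipschitz constants. Hence $\Lip(H)\le1$
and $\err(H)\le\OPT+\eps$. The costs are as claimed because
$B=\poly(V/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
Here $\OPT=0$, and $\Var(\by)\le9$ by Lemma~\ref{lem:mp}. Apply
Theorem~\ref{thm:agnostic} with $V=3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lambda}]
The labels $\by/\lambda$ satisfy the hypothesis of the corresponding theorem.
Apply it with accuracy $\eps/\lambda^\ell$ and multiply its output by
$\lambda$.
\end{proof}

\begin{remark}[The exponent]
For constant $B$, the exponent in Proposition~\ref{prop:bounded} is
$\widetilde O(\eps^{-4})$, while the parameter choices in~\cite{LMV2} give
$O(\eps^{-6})$. For unbounded labels we have preferred one short reduction to a
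small exponent. For realizable absolute loss, the sharper clipping level
$B=O(\sqrt{\log(8/\eps)})$ of~\cite[Section~8]{LMV2} can be used instead of
Lemma~\ref{lem:clip}, and the exponent is then $\widetilde O(\eps^{-4})$ with
no label bound.
\end{remark}

\end{document}
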